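# Robust BoostConv in Finite Precision: One Rounding Error Can Cause Divergence for Every Window N ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust BoostConv is an Anderson-like accelerator that updates a QR factorization of $N$ residual differences and uses a threshold $\tau$ to reject nearly dependent ones. Citro and Palitta proved that it converges locally in exact arithmetic. We ask whether this guarantee survives errors of relative size $u$ in the QR factors, on linear problems whose iteration matrix has norm at most $\delta<1$.

For $N\le2$ it does, if $u$ is small. For $N\ge3$, $\tau\le1/20$ and $\delta>5/(4N-4)$ it fails at every precision. One norm computed with an arbitrarily small relative error $u$ makes the method diverge geometrically, on a problem of dimension $O(\log(1/u))$ tailored to that error. If $\delta$ is also close to one, the worst-case attainable relative residual lies between $u^{700(1-\delta)}$ and $u^{(1-\delta)/\log(3/\tau)}$, up to factors independent of $u$. For fixed $\tau$, its exponent therefore has exact order $1-\delta$.

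In the same error model, a Pythagorean normalization restores convergence for every $N$ and small $u$. With modified Gram–Schmidt and $N=3$, the first-order effect of one error on orthogonality can still grow exponentially.

## 1. Introduction

Large systems of equations $F(x)=0$, with $F:\mathbb R^n\to\mathbb R^n$, are often solved by an iteration

$$x_{k+1}=x_k+Br_k,\qquad r_k=-F(x_k),\tag{1.1}$$

where the fixed matrix $B$ represents a preconditioner or a time step. When (1.1) is slow, it can be accelerated by recombining past residuals, as in Anderson acceleration [1, 17] and BoostConv [3]. At each step, both methods solve a least squares problem whose matrix holds $N$ recent residual differences. This matrix changes by one column at a time, so its QR factors can be updated cheaply.

Citro and Palitta [4] recently proposed *robust BoostConv*. It removes old columns by Givens rotations, adds new ones by one pass of classical Gram–Schmidt, and rejects a column whose relative orthogonal component is at most $\tau$. They show that this test bounds the condition number of the column-scaled matrix in terms of $N$ and $\tau$, and they deduce local linear convergence. For $F(x)=Ax-b$, the hypothesis of their theorem reads

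$$\|B-A^{-1}\|\,\max\{\|A\|,\|A^{-1}\|\}<1.\tag{1.2}$$

Since both the number of columns and their conditioning are bounded, one expects the theorem to persist under sufficiently small rounding errors.

Earlier work does not settle this. In exact arithmetic, Anderson acceleration converges on every linear contraction [16], and the counterexamples of [11, 13] use nonlinear maps. Inexact least squares solves are studied in [10], and the growth of rounding errors in a truncated variant is monitored in [15].

Classical Gram–Schmidt is known to lose orthogonality, which motivates reorthogonalization [5]. For one factorization of $N$ columns with condition number $\kappa$, the loss is $O(u\kappa^{N-1})$ [8]. It is $O(u\kappa^2)$ if the diagonal of $R$ is computed by a Pythagorean formula [6, 14], and examples in [14] show that the standard formula can do worse. These bounds tend to zero with $u$. However, they do not cover factors that are updated indefinitely, with columns generated by the solver itself.

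This paper shows how far the guarantee of [4] extends to inexact factors. We consider linear problems with $\|I-AB\|\le\delta<1$ and errors of relative size at most $u$ in the QR factors. Let $\mathcal A(u)$ be the worst case of $\inf_k\|r_k\|/\|r_0\|$.

1. If $N\le2$, or if the Pythagorean formula is used, the method converges linearly for small $u$.
2. If $N\ge3$, $\tau\le1/20$ and $\delta>5/(4N-4)$, one arbitrarily small error can cause geometric divergence on a problem satisfying (1.2).
3. If moreover $\delta$ is close to one, then for small $u$
$$c\,u^{700(1-\delta)}\le\mathcal A(u)\le C\,u^{(1-\delta)/\log(3/\tau)},$$
with $c,C>0$ independent of $u$.

By the third statement, the failure can occur long before the residual reaches the roundoff level, and it does so on the slow problems for which acceleration is intended. This contrasts with modified Gram–Schmidt GMRES, where loss of orthogonality does not prevent a backward stable solution [12].

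These are worst-case results. The matrices depend on the error committed, and their dimension grows as $u\to0$.

Section 2 recalls the algorithm and introduces the error model. Section 3 proves the upper bounds and constructs the divergent runs. Section 4 gives an example with modified Gram–Schmidt, and section 5 concludes.

## 2. Background material

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1. Robust BoostConv

The method sets $x_{k+1}=x_k+B\xi_k$. Here $\xi_0=r_0$, the matrices $W_0,Q_0,R_0$ are empty, and $\xi_k$ is computed as follows for $k\ge1$.

**Algorithm 1** (robust BoostConv [4, section 3.1]).

1. If $Q_{k-1}$ has $N$ columns, factor the last $N-1$ columns of $R_{k-1}$ as $O\widetilde R$, with $O^TO=I$ and $\widetilde R$ upper triangular. Set $\widetilde Q=Q_{k-1}O$, and let $\widetilde W$ be $W_{k-1}$ without its first column. Otherwise set $(\widetilde W,\widetilde Q,\widetilde R)=(W_{k-1},Q_{k-1},R_{k-1})$.
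2. Compute $v=r_{k-1}-r_k$, $\ h=\widetilde Q^Tv$, $\ \widetilde q=v-\widetilde Qh$ and $s=\|\widetilde q\|$.
3. If $s\le\tau\|v\|$, reject $v$ and set $(W_k,Q_k,R_k)=(W_{k-1},Q_{k-1},R_{k-1})$. Otherwise set $q=\widetilde q/s$ and
$$W_k=[\widetilde W,\ \xi_{k-1}-v],\qquad Q_k=[\widetilde Q,\ q],\qquad R_k=\begin{bmatrix}\widetilde R&h\\0&s\end{bmatrix}.$$
4. Set $\xi_k=r_k+W_kR_k^{-1}Q_k^Tr_k$.

We call $v_j=r_j-r_{j+1}$ the *columns* of the run. The matrix $V_k$ of columns retained at step $k$ is the *window*. Its newest $N-1$ columns, or all of them if there are fewer, form the *trailing window* $\widetilde V$, against which the next column is orthogonalized.

Let $F(x)=Ax-b$ and $M=I-AB$. Since $v_j=AB\xi_j$, we have $AB(\xi_j-v_j)=Mv_j$. Hence, however inaccurate the factors are,

$$r_{k+1}=M\,(r_k-V_kR_k^{-1}Q_k^Tr_k).\tag{2.1}$$

A problem is thus specified by $M$ and $r_0$, and exact runs satisfy $\|r_{k+1}\|\le\|M\|\,\|r_k\|$. Every $M$ with $\|M\|<1$ arises from a problem satisfying (1.2), by taking $A=I$ and $B=I-M$. It also arises with scalar mixing, by taking $A=I-M$ and $B=I$.

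### 2.2. Errors in the QR update

A *$u$-run* is a run in which, whenever a column is accepted, the new factors are replaced by $Q_k+\Delta Q$ and a nonsingular upper triangular $R_k+\Delta R$. We require that $\|\Delta Q\|\le u$, and that each column of $\Delta R$ has norm at most $u$ times that of the corresponding column of $R_k$. All other operations are exact. For given $N,\tau,\delta$ we define

$$\mathcal A(u)=\sup\ \inf_{k\ge0}\frac{\|r_k\|}{\|r_0\|},$$

where the supremum is over all $u$-runs, in any dimension, with $\|M\|\le\delta$ and $r_0\neq0$.

The lower bounds need much less freedom. A *single-error run with error $\epsilon$* is exact, except that $s$ is replaced by $(1+\epsilon)s$ for one accepted column. For $0\le\epsilon\le u$ this is a $u$-run. It is also admissible in the standard model of floating point arithmetic, since it amounts to one inexact square root.

Write

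$$\Pi=QQ^T,\qquad E=Q^TQ-I,\qquad D=R^TER=(QR)^T(QR)-R^TR,$$

with tildes for the quantities produced by step 1. Whether or not $E=0$, downdating deletes the first column of $QR$ and the first row and column of $D$. It also gives $\|\widetilde E\|\le\|E\|$. An exact accepted update appends $v$ to $\widetilde Q\widetilde R$. Since $(\widetilde Q\widetilde R)^Tv=\widetilde R^Th$, it yields

$$\Pi_k=\widetilde\Pi+qq^T,\qquad D_k=\begin{bmatrix}\widetilde D&0\\0&d\end{bmatrix},\qquad d=\|v\|^2-\|h\|^2-s^2.\tag{2.2}$$

Expanding $s^2=\|v-\widetilde Qh\|^2$ gives

$$d=-h^T\widetilde Eh.\tag{2.3}$$

That the diagonal of $R^TR$ is the weak point of classical Gram–Schmidt was recognized by Smoktunowicz, Barlow and Langou [14]; see also [18]. We use their observation in the following form.

**Lemma 2.1.** *In a single-error run, $Q_kR_k=V_k$ and $D_k$ is diagonal. The diagonal entry attached to a column, called its **defect**, is constant while that column is retained. The matrix $\Gamma_k=V_k^TV_k-D_k$ is positive definite, and $\Pi_k=V_k\Gamma_k^{-1}V_k^T$.*

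*Columns preceding the error have defect zero, and the erroneous column has defect $-(2\epsilon+\epsilon^2)s^2$. Each later accepted column $v$ has defect*

$$d=v^T(\widetilde\Pi-\widetilde\Pi^2)v=-\sum_ja_j^2d_j,\qquad a=\widetilde\Gamma^{-1}\widetilde V^Tv,\tag{2.4}$$

*where the $d_j$ are the defects in the trailing window.*

*Proof.* The error does not change the product $qs$, so $Q_kR_k=V_k$ and (2.2) remain valid. Thus $\Gamma_k=R_k^TR_k$, which gives the formula for $\Pi_k$. The first two statements on defects follow from (2.2) and (2.3). For (2.4), substitute $h=\widetilde Q^Tv=\widetilde Ra$ in (2.3). ∎

For such runs, (2.1) becomes $r_{k+1}=M(I-\Pi_k)r_k$. We shall use three consequences of the lemma.

- **(P1)** Given the error, the list of columns determines all defects, all $\Pi_k$ and all test outcomes. Multiplying a column by $t\ne0$ multiplies its defect by $t^2$ and changes none of the others.
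- **(P2)** We have $s\ge\operatorname{dist}(v,\operatorname{Range}\widetilde V)$. Hence $v$ is accepted if this distance exceeds $\tau\|v\|$.
- **(P3)** If a window splits into mutually orthogonal groups of columns, then $\Pi$ is the sum of their contributions. A group consisting of one unit column $z$ with defect $d$ contributes $zz^T/(1-d)$.

## 3. Robust BoostConv with inexact factors

We begin with the upper bounds. The lower bound then combines a slowly converging run along which defects grow (section 3.2) with a mechanism that turns a small defect into divergence (section 3.3).

### 3.1. Upper bounds

**Proposition 3.1.** *Let $N\ge1$ and $\tau\in(0,1)$. There is $C=C(N,\tau)$ such that every $u$-run with $u\le1/C$ and $\|M\|\le\delta$ satisfies*

$$\|r_{k+1}\|\le\delta(1+Cu)\|r_k\|\tag{3.1}$$

*in each of the following cases:*

*(a) for $k\le\log(1/(4u))/\log(3/\tau)$;*

*(b) for all $k$, if step 2 uses the Pythagorean formula $s=\max\{\|v\|^2-\|h\|^2,0\}^{1/2}$ of [14];*

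*(c) for all $k$, if $N\le2$.*

*Proof.* Constants depend only on $N$ and $\tau$, and $u$ is small. Suppose that $\|E_j\|\le1/2$ for $j<k$. Let $\Sigma$ be the diagonal matrix of the column norms of $V_k$.

With either formula for $s$, an entering column satisfies

$$\|h\|\le\sqrt{3/2}\,\|v\|,\qquad \|\widetilde q\|\le\|v\|,\qquad \tau\|v\|<s\le\|v\|.$$

Downdating preserves the column norms of $R$. It cannot decrease the modulus of a column's diagonal entry, which is the distance of that column from the span of the preceding ones. Each column is perturbed at most $N$ times before it leaves. Therefore $R_k\Sigma^{-1}$ has columns of norm at most $2$ and diagonal entries of modulus at least $\tau/2$, and

$$\|\Sigma R_k^{-1}\|\le C,\qquad\|(Q_kR_k-V_k)\Sigma^{-1}\|\le Cu.\tag{3.2}$$

Moreover, each perturbation changes $\Sigma^{-1}D\Sigma^{-1}$ by at most $Cu$.

If also $\|E_k\|\le1/2$, then $\|I-\Pi_k\|\le1$, and (3.1) follows from (2.1) and (3.2). It remains to prove $\|E_k\|\le1/2$ by induction.

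(a) An exact update borders $\widetilde E$ with the vector $-\widetilde Eh/s$ and a zero diagonal entry. Hence $\|E_k\|\le(3/\tau)\|E_{k-1}\|+4u$. This gives $\|E_k\|\le2u(3/\tau)^k\le1/2$.

(b) Now $d=0$ in (2.2). Each entry of $D$ is created as zero and is perturbed at most $N$ times. Thus $\|\Sigma^{-1}D_k\Sigma^{-1}\|\le Cu$, and (3.2) gives $\|E_k\|\le Cu$.

(c) For $N=1$ the two formulas for $s$ coincide. For $N=2$, the argument of (b) applies once the new diagonal entries of $D$ are controlled. Let $\theta$ be the last diagonal entry of $\Sigma^{-1}D\Sigma^{-1}$. At the next step, $\widetilde E$ is the scalar $\theta/(1-\theta+O(u))$. By (2.2) and (2.3), acceptance means

$$h^2(1-\widetilde E)<(1-\tau^2)\|v\|^2.$$

While $|\theta|$ is small, its next value therefore satisfies

$$|\theta'|\le\frac{(1-\tau^2)|\theta|}{1-2\theta+O(u)}+Cu\le(1-\tau^2/2)|\theta|+Cu.$$

Hence $|\theta|\le2Cu/\tau^2$ throughout. ∎

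### 3.2. A slowly converging run

From now on, $N\ge3$ and $\tau\le1/20$. Following the approach of Greenbaum, Pták and Strakoš [7] for GMRES, we prescribe the residuals and then define the matrix.

By (2.4), defects can grow when each column is well predicted by its predecessors. Good prediction also tends to make the solver converge quickly. The following cubic reconciles growth of the defects with slow convergence:

$$\alpha(w)=\sum_{j=0}^3\alpha_jw^j=3.63-5.13w+3.35w^2-0.85w^3.$$

It satisfies $\alpha(1)=1$, $\alpha'(1)=-0.98$ and $\alpha(-1)=12.96$. For $|w|=1$ and $x=|1-w|^2$, expansion gives

$$|\alpha(w)|^2=1+x\,(0.3404-1.992x+3.0855x^2).\tag{3.3}$$

The quadratic factor is positive, since its discriminant is negative. The Schur–Cohn transform of $\alpha$ is

$$\beta(w)=\alpha_0\alpha(w)-\alpha_3w^3\alpha(1/w)=12.4544-15.7744w+7.8w^2.\tag{3.4}$$

Its zeros are complex conjugate and have modulus greater than one. Since $|\alpha_3|<\alpha_0$, Rouché's theorem shows that $\alpha$ has no zero in the closed unit disc.

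Let $\rho<1$ be close to one. By continuity, $\alpha(w/\rho)$ has no zero in the closed disc. It also satisfies an identity like (3.3), with constant term $\alpha(1/\rho)^2$ and a positive quadratic factor. Thus $|\alpha(w/\rho)|\ge\alpha(1/\rho)$ for $|w|=1$. Put

$$\delta_\rho=\frac{\rho}{\alpha(1/\rho)}=1-\frac{1-\rho}{50}+O\big((1-\rho)^2\big).\tag{3.5}$$

In $\ell^2$, with orthonormal basis $e_0,e_1,\dots$, define vectors $v_k$ by

$$\sum_{j=0}^3\alpha_jv_{k-j}=\rho^ke_k\quad(k\ge0),\qquad v_k=0\quad(k<0).\tag{3.6}$$

The matrix $U=[v_0,\rho^{-1}v_1,\rho^{-2}v_2,\dots]$ is upper triangular Toeplitz with symbol $1/\alpha(w/\rho)$. Hence $\|U\|\le1/\alpha(1/\rho)$, and $U$ has condition number at most $13$ for $\rho$ close to one.

**Lemma 3.2.** *Let $\rho<1$ be close enough to one. For $K\ge1$, set*

$$H=\operatorname{span}(e_0,\dots,e_K),\qquad g=\rho^K\sqrt{\frac{1-\delta_\rho^2}{1-\rho^2}}.$$

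*There is a matrix $M_0$ on $H$, with $\|M_0\|\le\delta_\rho$ and $M_0e_K=0$, that has an exact run $r_0^0,\dots,r_K^0,\ r_{K+1}^0=0$ with the following properties.*

- *Its columns are $v_0,\dots,v_{K-1}$ from (3.6), followed by $r_K^0$, which we henceforth denote by $v_K$.*
- *Its least squares residuals are $y_k^0=\sum_{j=k}^{K-1}\rho^je_j+ge_K$.*
- *Each column $v_k$ has distance greater than $\|v_k\|/8$ from the span of the earlier ones.*

*Proof.* For the infinite sequence (3.6), put $r_k^\infty=\sum_{j\ge k}v_j$ and $y_k^\infty=\sum_{j\ge k}\rho^je_j$. Summing (3.6) and using $\alpha(1)=1$ gives

$$r_k^\infty-y_k^\infty\in\operatorname{span}(v_{k-3},v_{k-2},v_{k-1}),\qquad y_k^\infty\perp v_j\quad(j<k).\tag{3.7}$$

The operator $M_\infty:e_k\mapsto\rho^{-k}v_{k+1}$ has norm at most $\rho\|U\|\le\delta_\rho$, and it maps $y_k^\infty$ to $r_{k+1}^\infty$.

For $k\le K$, all the vectors $r_k^\infty$ and $y_k^\infty$ have the same tail $y_K^\infty$. Replace this tail by $ge_K$ to obtain $r_k^0$ and $y_k^0$. This preserves (3.7) and the differences $v_0,\dots,v_{K-1}$. The $y_k^0$ form a basis of $H$, so we may define $M_0y_k^0=r_{k+1}^0$ for $k\le K$. In particular, $M_0e_K=0$.

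Every $y\in H$ orthogonal to $e_K$ can be written as $y=\sum_{k<K}b_ky_k^0-bge_K$, where $b=\sum_kb_k$. Then $M_0y=r+bge_K$ with $r\perp e_K$, and $M_\infty(y+by_K^\infty)=r+by_K^\infty$. Consequently

$$\|r\|^2+b^2\|y_K^\infty\|^2\le\delta_\rho^2\big(\|y\|^2+b^2\|y_K^\infty\|^2\big).$$

Since $g^2=(1-\delta_\rho^2)\|y_K^\infty\|^2$, this says that $\|M_0y\|\le\delta_\rho\|y\|$. Hence $\|M_0\|\le\delta_\rho$.

For $k<K$, the distance of $v_k$ from the span of the earlier columns is $\rho^k/3.63$, while $\|v_k\|\le\rho^k/\alpha(1/\rho)$. The last column $r_K^0=M_0\rho^{K-1}e_{K-1}$ has norm at most $\rho^{K-1}$ and distance $g$. By (3.5), $g\rho^{-K}\to1/\sqrt{50}>1/8$ as $\rho\to1$. This proves the distance bound, so no column is rejected. By (3.7) and induction, the exact run has the stated residuals. ∎

We now process the same columns with one error, and denote the defect of $v_k$ by $d_k$.

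**Lemma 3.3.** *Let $\rho<1$ exceed a suitable absolute constant. There are $k_0\ge N$, $C$ and $\eta_0>0$, depending only on $N$ and $\rho$, with the following property. For $0<\eta\le\eta_0$ and all small $u>0$, there is $K$ with*

$$k_0<K\le C+\frac{\log(1/u)}{\log1.08}$$

*such that an error $u$ at $v_{k_0}$ produces defects satisfying*

$$|d_{K-1}|\ge\eta\rho^{2K},\qquad|d_k|\le C\eta\,1.08^{k-K}\rho^{2K}\quad(0\le k\le K).\tag{3.8}$$

*Proof.* Consider first the infinite sequence (3.6) without errors. Let $a_j$ be the coefficient of $v_{k-j}$ in the projection of $v_k$ onto its trailing window.

For $N\ge4$ and $k\ge N$, equation (3.6) gives $a=(5.13,-3.35,0.85,0,\dots,0)/3.63$.

For $N=3$, the inner products of nearby columns of $U$ converge, as $k\to\infty$, to the Fourier coefficients of $|\alpha(w/\rho)|^{-2}$. On the unit circle,

$$\frac{\beta(w)}{|\alpha(w)|^2}=\frac{\alpha_0}{\overline{\alpha(w)}}-\frac{\alpha_3w^3}{\alpha(w)}$$

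has vanishing Fourier coefficients at frequencies $1$ and $2$. These two conditions are the limiting normal equations. Letting $k\to\infty$ and then $\rho\to1$, we therefore get

$$a\to(15.7744,\,-7.8)/12.4544.\tag{3.9}$$

In both cases, $a_1^2-\sum_{j\ge2}a_j^2>1.09$ for $\rho$ close to one and $k\ge k_0$, with $k_0$ large.

Now commit the error, so that $u/C\le|d_{k_0}|\le Cu$. Let $k>k_0$, and suppose that $|d_j|\le\eta\rho^{2j}$ for all $j<k$. Since $U$ is well conditioned, the coefficients in (2.4) are within $O(\eta)$ of the exact ones. For small $\eta$, the triangle inequality and induction give

$$1.08\,|d_{k-1}|\le|d_k|\le C|d_{k-1}|,$$

because $|d_{k-1}|$ is the largest modulus so far.

Let $K-1$ be the first index $j$ with $|d_j|>\eta\rho^{2j}$. The bound on $K$ follows, as does (3.8) for $k<K$. For the last column $v_K=r_K^0$, use (2.4) and $\|v_K\|\le\rho^{K-1}$. ∎

### 3.3. From a small defect to divergence

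A *fresh* vector is a unit vector orthogonal to all earlier columns. A *filler* is a fresh vector used as a column, and it has defect zero. The newest column is *isolated* if it is orthogonal to the other columns of the trailing window. Define

$$\frac1\nu=\frac1\tau-\frac14,\qquad d_*=\frac{\nu}{1+\nu},\qquad\phi(x)=\frac{9x}{25(1+x)^2}.$$

Then $d_*<\tau<\nu$. The function $\phi$ increases on $[0,1]$, and $\phi(1)>1/20$. Hence there is a unique $x_*\in(0,1)$ with $\phi(x_*)=d_*$.

A window is *critical* if, after normalization of its columns, it has the form

$$(z',n_1,\dots,n_{N-2},f),\qquad f=\tfrac35z'+\tfrac45n_{N-1},$$

where $z',n_1,\dots,n_{N-1}$ are orthonormal and the defects are $(-x_*,0,\dots,0,d_*)$.

**Lemma 3.4.** *Suppose that the newest column is isolated and that, after normalization, its defect satisfies $0<|d|\le1/20$. A critical window can then be reached, without further errors, by appending $O(N\log(1/|d|))$ unit columns. Each is a combination of the current window and a fresh vector, with coefficient at least $1/11$ on the fresh vector. In particular, all of them are accepted.*

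*Proof.* We first describe a *relay*. Let the newest column $z'$ be a unit vector with defect $-x<0$. Append $N-2$ fillers, followed by $\frac35z'+\frac45n$ with $n$ fresh. By (P3) and (2.4), this last column has defect $\phi(x)$. It is also isolated. After one relay if necessary, we may therefore assume that $d>0$.

Let $z$ be the normalized newest column, and put $t=1/(1-d)$. Append $w=(10z+n)/\sqrt{101}$ with $n$ fresh. The corresponding vector $q$ is proportional to $n-10(t-1)z$. Since $t-1\ge d$,

$$|q^Tz|\ge\frac{10d}{\sqrt{1+100d^2}}\ge8d.$$

Because $N\ge3$, both $z$ and $w$ belong to the new trailing window. They are orthogonal to its other columns and contribute $tzz^T+qq^T$. This matrix has a unit eigenvector $p\in\operatorname{span}(z,w)$ with eigenvalue

$$t_+\ge1+|q^Tz|\ge1+8d.$$

Append $z'=\chi p+\sqrt{1-\chi^2}\,n'$, with $n'$ fresh and $\chi^2\le3/4$. By (2.4), its defect is $-\chi^2t_+(t_+-1)$, which can be given any value in $[-6d,0)$.

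For $d\le1/20$ we have $\phi(6d)>5d/4$. A relay thus produces an isolated column with any prescribed defect in $(0,5d/4]$. Repeat this cycle with target $\min\{5d/4,d_*\}$. The first cycle with target $d_*$ ends in a critical window. ∎

From a critical window, the test accepts copies of the same vector until the window is full. After that it rejects every column, so the corrupted factors are never replaced.

**Lemma 3.5.** *Let $1/(N-1)<\mu<1$. There are $\omega,c>0$, depending only on $N,\tau,\mu$, with the following property. Suppose that a single-error run has a critical window at step $T+1$, that $r_{T+1}$ is a nonzero multiple of $f$, and that*

$$\|M\|\le1,\qquad\|Mf-\mu f\|\le\omega,\qquad\|Mz'\|\le\omega.$$

*Then $\|r_k\|\ge c\|r_{T+1}\|$ for $k>T$, and $\|r_{k+1}\|\ge(N-1)\mu\|r_k\|$ for $k\ge T+N$.*

*Proof.* By (P1), we may normalize the columns and take $r_{T+1}=f$.

*The case $\omega=0$.* By Lemma 2.1, $(I-\Pi_{T+1})f$ is $-d_*$ times the last column of $V_{T+1}\Gamma_{T+1}^{-1}$. It lies in $\operatorname{span}(z',f)$, and its coefficient on $f$ is negative. Hence $r_{T+2}$ is a negative multiple of $f$, and the next column is a nonzero multiple of $f$.

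By (P3), $\widetilde\Pi f=(1+\nu)f$. Thus $s/\|v\|=\nu>\tau$, and this copy of $f$ is accepted with $q=\pm f$.

Inductively, at step $T+i$ with $2\le i\le N$, the window consists of $N-i$ fillers and $i$ copies of $f$, and

$$\Pi_{T+i}f=(i+\nu)f,\qquad r_{T+i+1}=-\mu(i-1+\nu)\,r_{T+i}.$$

Indeed, for $i<N$ downdating removes a filler, and the next copy is accepted because $i-1+\nu>\tau$.

At step $T+N$ we have $\Pi=(N+\nu)ff^T$. To evaluate the next test, consider any subset of the copies. By (2.4), their defects $d_j$ are nonzero. Their contribution is $tff^T$, where $t=\mathbf 1^Tx$ and $(\mathbf 1\mathbf 1^T-D)x=\mathbf 1$. Hence $x_j=(t-1)/d_j$, so $t\neq1$ and

$$\frac{t}{t-1}=\sum_j\frac1{d_j}.$$

Apply this identity to all $N$ copies and to the last $N-1$, and subtract. Writing $\widetilde\Pi=\widetilde t\,ff^T$, we obtain

$$\frac1{1-\widetilde t}=\frac1\nu+1-\frac1{N-1+\nu}>\frac1\nu+\frac12>\frac1\tau.$$

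So $0<1-\widetilde t<\tau$, and every further multiple of $f$ is rejected. From then on, each step multiplies the residual by $-\Lambda'$, where $\Lambda'=\mu(N-1+\nu)$.

*The case of small $\omega$.* Up to step $T+N$, the residuals, the defects and the matrices $\Pi$, $\widetilde\Pi$ differ by $O(\omega)$ from those just computed. This follows by induction from three facts: the matrices $\Gamma$ above are fixed and positive definite, all tests hold strictly, and the vectors to which $M$ was applied lie in $\operatorname{span}(z',f)$. Since $\|M\|\le1$, the constants do not depend on the dimension.

Let $x=f+p$, with $p\perp f$ and $\|p\|\le\zeta\le1$. Then

$$x'=M(I-\Pi_{T+N})x=-\Lambda'f+p',\qquad\|p'\|\le\zeta+O(\omega).$$

Choose first $\zeta$ and then $\omega$ so small that

$$\Lambda'-2\zeta\ge(N-1)\mu(1+\zeta),\qquad\|p'\|\le\min\{2,(N-1)\mu\}\,\zeta,$$

and that the column $x-x'=(1+\Lambda')f+O(\zeta)$ is rejected. Then $x'$ is a multiple of a vector of the same form as $x$, and $\|x'\|\ge(N-1)\mu\|x\|$. For small $\omega$, the residual $r_{T+N}$ is also a multiple of such a vector. Induction completes the proof. ∎

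### 3.4. Divergence and attainable accuracy

We can now prove the main result. Its first part says that no working precision protects Algorithm 1 from divergence. Its second part says how little progress may precede the failure. The remaining task is to realize all the columns above as one run on a single matrix of norm at most $\delta$.

**Theorem 3.6.** *Let $N\ge3$, $0<\tau\le1/20$, $\delta<1$ and $1<\Lambda<\frac45(N-1)\delta$.*

*(i) For every sufficiently small $u>0$ there are $n=O(\log(1/u))$, a matrix $M\in\mathbb R^{n\times n}$ with $\|M\|\le\delta$, and a single-error run with error $u$ such that no residual vanishes and*

$$\|r_{k+1}\|\ge\Lambda\|r_k\|\qquad\text{for all }k\ge n+N-1.$$

*(ii) There is an absolute constant $\delta_0<1$ such that, for $\delta\ge\delta_0$, the run in (i) can be chosen with $\|r_k\|\ge c\,u^{700(1-\delta)}\|r_0\|$ for all $k$. For these $\delta$ and all small $u$,*

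$$c\,u^{700(1-\delta)}\le\mathcal A(u)\le C\,u^{(1-\delta)/\log(3/\tau)}.\tag{3.10}$$

*The constants $c,C>0$ and the implied constant may depend on $N,\tau,\delta,\Lambda$, but not on $u$.*

*Proof.* Put $\mu=\Lambda/(N-1)$, so that $\frac54\mu<\delta$. We first construct the run in (ii). Set $1-\rho=51(1-\delta)$. For $\delta$ close to one, Lemmas 3.2 and 3.3 apply. By (3.5) and $51/\log1.08<700$, we also have

$$\delta_\rho<\delta,\qquad\frac{\log(1/\rho)}{\log1.08}\le700(1-\delta).\tag{3.11}$$

We shall choose two small parameters, first $\eta$ and then $\sigma$, both independent of $u$.

*Step 1: the columns.* Start with $v_0,\dots,v_K$ and the error from Lemma 3.3. We append columns $z_1,\dots,z_J$, using $e_{K+j}$ as the fresh vector for $z_j$. The first $N+3$ of them carry the defect away from $H$.

Let $V$ be the current window, and let $a$ be a coefficient vector that vanishes on its oldest column. Consider

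$$z_j=V(V^TV)^{-1}\Gamma a+e_{K+j}.\tag{3.12}$$

Then $V^Tz_j=\Gamma a$, so $\Pi z_j=Va$. Also, the coefficients in (2.4) are the remaining entries of $a$.

Put $z_0=\rho^{-K}v_{K-1}$. Its defect $d$ satisfies $\eta\le|d|\le C\eta$. We use (3.12) with the following choices, which are possible because $N\ge3$.

| column | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5,\dots,z_{N+2}$ | $z_{N+3}$ |
|---|---|---|---|---|---|---|
| $Va$ | $z_0$ | $z_1$ | $z_1$ | $z_2-z_3$ | $0$ | $z_4$ |
| defect | $-d$ | $d$ | $d$ | $-2d$ | $0$ | $2d$ |

By induction, the normalized windows are uniformly well conditioned and have defects $O(\eta)$. Hence

$$(I-\Pi_{K+j})z_j=z_j-Va=e_{K+j}+O(\eta),\qquad1\le j\le N+3.\tag{3.13}$$

These columns have norm less than $3$, so they are accepted by (P2).

The columns $z_5,\dots,z_{N+2}$ are fillers, and $z_{N+3}$ is isolated. Lemma 3.4 therefore supplies further columns, ending with $z_J=f$ and a critical window. The number $J$ is bounded in terms of $N$ and $\eta$. Put $T=K+J$ and $n=T+1$.

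*Step 2: the matrix.* For small $\sigma>0$, set

$$v_{K+j}=\rho^K\sigma^jz_j,\qquad r_{T+1}=\frac{\mu}{1-\mu}v_T,\qquad r_k=r_{T+1}+\sum_{j=k}^Tv_j,\qquad y_k=(I-\Pi_k)r_k.$$

By (P1), the matrices $\Pi_k$ do not depend on $\sigma$. If $My_k=r_{k+1}$ for $0\le k\le T$, then the single-error run on $M$ from $r_0$ has exactly these residuals.

These conditions are equivalent to $MX_\sigma=Z_\sigma$, where the columns of the two matrices are as follows.

| index | column of $X_\sigma$ | column of $Z_\sigma$ |
|---|---|---|
| $0\le k<K$ | $\rho^{-k}(y_k-y_{k+1})$ | $\rho^{-k}v_{k+1}=M_0e_k$ |
| $K+j$, $\ 0\le j\le J$ | $\rho^{-K}\sigma^{-j}y_{K+j}$ | $\rho^{-K}\sigma^{-j}r_{K+j+1}$ |

Both matrices have limits $X_0$, $Z_0$ as $\sigma\to0$. For $k\le K$ we have $r_k=r_k^0+r_{K+1}$, so column $k$ of $X_\sigma-X_0$ has norm $O(\sigma\rho^{K-k})$. The remaining $J$ columns have norm $O(\sigma)$, since $\|\Pi_k\|$ increases by at most one per step. Only the last $J+1$ columns of $Z_\sigma$ can depend on $\sigma$. Thus

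$$\|X_\sigma-X_0\|+\|Z_\sigma-Z_0\|\le C_\eta\sigma,$$

where $C_\eta$ denotes constants that may depend on $\eta$ but not on $u$.

For $k\le K$, (3.8) shows that $\Pi_k$ differs from the orthogonal projector onto $\operatorname{Range}V_k$ by $O(\eta\,1.08^{k-K})$. Also $\|r_k^0\|=O(\rho^k)$. Summing the column errors and using (3.13), we find that the leading block of $X_0$ of order $K+N+4$ is

$$\operatorname{diag}(I_K,\ g\rho^{-K},\ I_{N+3})+O(\eta).\tag{3.14}$$

The block below it is zero. The remaining columns are bounded in number and in norm. They form an upper triangular trailing block with diagonal entries at least $1/11$. Hence $\|X_0^{-1}\|\le C_\eta$. For small $\sigma$ we may therefore define

$$M=Z_\sigma X_\sigma^{-1},\qquad M_*=Z_0X_0^{-1},\qquad\text{with}\quad\|M-M_*\|\le C_\eta\sigma.\tag{3.15}$$

*Step 3: the norm of $M_*$.* By (3.14) and $M_0e_K=0$, the restriction of $M_*$ to $\operatorname{span}(e_0,\dots,e_{K+N+3})$ is $(M_0\oplus0)+O(\eta)$. The equation $M_*X_0=Z_0$ also gives

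$$M_*z_j=M_*\Pi_{K+j}z_j\quad(1\le j<J),\qquad M_*f=M_*\Pi_Tf+\mu f.\tag{3.16}$$

By the choices in Step 1, $M_*z_2=M_*z_3$, so $M_*z_4=0$. It follows that the whole window $z_4,\dots,z_{N+3}$ lies in $\ker M_*$.

By (3.16) and induction, every later column before $f$ lies in $\ker M_*$. So does its fresh vector, by the form of the columns in Lemma 3.4. Consequently

$$M_*z'=0,\qquad M_*f=\mu f,\qquad M_*e_T=\tfrac54\mu f.$$

Up to $O(\eta)$, we have $z_4=e_{K+2}-e_{K+3}+e_{K+4}$ and $z_{N+3}=z_4+e_{K+N+3}$. The unit vector $f$ lies in the orthogonal sum of $\operatorname{span}(z_4,\dots,z_{N+3})$ and the span of the later fresh vectors. Its component in $H$ is therefore $O(\eta)$. With $f_\perp$ denoting its component orthogonal to $H$, we obtain

$$M_*=(M_0\oplus0)+\tfrac54\mu f_\perp e_T^T+O(\eta),$$

with a constant independent of $J$ and $u$. The first two terms are diagonal blocks on $H$ and $H^\perp$, so

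$$\|M_*\|\le\max\{\delta_\rho,\tfrac54\mu\}+O(\eta).$$

*Step 4: conclusion of (ii).* Fix $\eta$ so that this bound is less than $\delta$. By (3.15), we can then fix $\sigma$ so that $\|M\|\le\delta$ and Lemma 3.5 applies. This proves divergence at rate $\Lambda$ from step $T+N=n+N-1$.

For $k\le T+1$, the $e_T$-component of $r_k$ is at least $\frac45\mu\rho^K\sigma^J$. Lemma 3.5 bounds all later residuals from below, and $\|r_0\|=O(1)$. Hence

$$\inf_k\frac{\|r_k\|}{\|r_0\|}\ge c\rho^K\ge c'u^{700(1-\delta)},$$

by Lemma 3.3 and (3.11).

For the upper bound, let $m=\lfloor\log(1/(4u))/\log(3/\tau)\rfloor+1$. Proposition 3.1(a) gives $\|r_m\|\le\delta^m(1+Cu)^m\|r_0\|$. The factor $(1+Cu)^m$ is bounded and $\log(1/\delta)\ge1-\delta$, so (3.10) follows.

*Step 5: proof of (i).* Take $K=0$, $\rho=1$ and $v_0=e_0$, and commit the error at $v_0$. Its defect is $-(2u+u^2)$, so Lemma 3.4 applies directly, with $J=O(N\log(1/u))$.

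Define $M$ as in Step 2. Now $X_0$ is upper triangular and nonsingular, and $M_*e_0=0$. Equation (3.16) gives $M_*=\frac54\mu fe_T^T$, whose norm is less than $\delta$. For small $\sigma$, which may now depend on $u$, Lemma 3.5 applies. ∎

The parameters in the experiments of [4], namely $\tau=10^{-10}$ and $N\in\{3,5,15\}$, lie in the range of the theorem. For these windows, divergence is possible as soon as $\delta$ exceeds $5/8$, $5/16$ and $5/56$, respectively. We do not claim that it occurs in those experiments.

For fixed $\tau$ and $\delta\ge\delta_0$, (3.10) can also be read as a cost in precision. As $p\to\infty$, guaranteeing a residual reduction of $10^{-p}$ in our model takes $\Theta(p/(1-\delta))$ working digits.

## 4. An example with modified Gram–Schmidt

Standard implementations of Anderson acceleration combine Givens downdating with modified Gram–Schmidt [9, 17]. The choice is supported by Björck's $O(u\kappa)$ bound on the loss of orthogonality [2], which concerns a single factorization. The problem of Lemma 3.2 shows that errors can still be amplified exponentially once downdating is involved.

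Here the matrix is explicit and does not depend on the error. No column is rejected, so the iteration is ordinary Anderson acceleration of depth three.

**Proposition 4.1.** *Let $N=3$ and $\tau\le1/20$, and perform step 2 of Algorithm 1 by modified Gram–Schmidt. There is $\lambda>1$ such that, for every $\rho<1$ close enough to one, there are $k_0$ and $c>0$ with the following property. For every $K$, the run on $(M_0,r_0^0)$ with a single error $\epsilon$ at $v_{k_0}$ satisfies*

$$\Big\|\frac{\partial E_k}{\partial\epsilon}\Big|_{\epsilon=0}\Big\|\ge c\lambda^k\qquad(k_0<k\le K).$$

*Proof.* With $\widetilde Q=[q_1,q_2]$, the modified step computes $h_1=q_1^Tv$ and $h_2=q_2^T(v-h_1q_1)$. The calculation that gave (2.2) and (2.3) now yields the new entries

$$D_{13}=0,\qquad D_{23}=\widetilde R_{22}\widetilde E_{12}h_1,\qquad D_{33}=-\widetilde E_{11}h_1^2-\widetilde E_{22}h_2^2,$$

where $\widetilde E=\widetilde R^{-T}\widetilde D\widetilde R^{-1}$. These expressions are linear in $\widetilde D$, which vanishes at $\epsilon=0$. Thus, for normalized columns, the derivative of $(\widetilde D_{11},\widetilde D_{12},\widetilde D_{22})^T$ is multiplied at each step by a matrix $L_k$ determined by the exact run. Its initial value is a nonzero multiple of $b=(0,0,1)^T$.

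Let $k\to\infty$ and then $\rho\to1$. With $(a_1,a_2)$ the limit in (3.9), the cosines between columns one and two steps apart tend to

$$\gamma_1=\frac{a_1}{1-a_2}=0.7788\ldots,\qquad\gamma_2=a_1\gamma_1+a_2=0.3601\ldots$$

In this limit, $\widetilde R_{11}=1$, $\widetilde R_{12}=\gamma_1$, $h_1=\gamma_2$ and $h_2=a_1\widetilde R_{22}$. Hence $L_k$ tends to

$$L=\begin{bmatrix}0&0&1\\-\gamma_1\gamma_2&\gamma_2&0\\-\gamma_2^2-a_1^2\gamma_1^2&2a_1^2\gamma_1&-a_1^2\end{bmatrix}.$$

This matrix has a real eigenvalue below $-1$, because

$$\det(I+L)=(1+\gamma_2)(1+\gamma_2^2-a_1^2)+a_1^2\gamma_1^2(1-\gamma_2)=-0.022\ldots<0.$$

Choose $\lambda>1$ below the spectral radius of $L$ and different from the modulus of every eigenvalue. Split $x=x^++x^-$ according to the eigenvalues of modulus above and below $\lambda$. In suitable norms, every matrix close to $L$ preserves the cone $\|x^-\|\le\|x^+\|$ and multiplies $\|x^+\|$ by at least $\lambda$ on it.

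The vectors $b,Lb,L^2b$ are independent, because $\gamma_1\gamma_2\ne0$. So $b^+\ne0$, and some $L^mb$ lies in the interior of the cone. For $\rho$ close to one and $k_0$ large, the same holds with the first $m$ matrices $L_k$ in place of $L$. The derivative of $D$, for normalized columns, therefore grows at least like $\lambda^k$. Since $D=R^TER$, so does the derivative of $E$. ∎

This statement concerns first-order amplification only. We have not proved divergence for the modified variant.

## 5. Conclusions

We have determined for which windows the convergence guarantee of [4] tolerates small errors in the QR factors, on linear contractions and for $\tau\le1/20$. It does for $N\le2$. For each $N\ge3$ and $\delta>5/(4N-4)$, one arbitrarily small error can cause divergence. For fixed $\tau$ and $\delta$ close to one, the worst-case attainable accuracy is then $u^{\Theta(1-\delta)}$.

The rejection test does not prevent this. Each column passes its defect on before leaving the window, and in our construction the defects grow exponentially while the scaled columns have condition number at most $13$. The Pythagorean formula of [14] stops this transfer at essentially no extra cost. In our error model it restores convergence for every window, once $u$ is small enough in terms of $N$, $\tau$ and $\delta$.

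It remains open whether divergence is possible for symmetric iteration matrices, or with modified Gram–Schmidt.
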